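# A Short Proof that Policy Iteration is Strongly Polynomial for $L_\infty$ Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust Markov decision process (RMDP), an adversary picks the transition probabilities from given uncertainty sets. Asadi, Chatterjee, Goharshady, Karrabi, Montaseri and Pagano proved that policy iteration is strongly polynomial for $(s,a)$-rectangular RMDPs with $L_\infty$ uncertainty and a fixed discount factor. Their proof follows the transition probabilities and counts their binary scales with Siegel's lemma. We give a short elementary proof that follows a single number instead: the largest difference in optimal value between two states that the current values rank wrongly. The argument also shows that, for a fixed discount factor, policy iteration solves an $n$-state robust Markov chain in $O(n)$ iterations, which is tight.

## 1. Introduction

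**Robust Markov decision processes.** An RMDP describes an agent who knows the transition probabilities of a system only up to some error (Iyengar, 2005; Nilim and El Ghaoui, 2005). The agent chooses actions to minimize expected discounted cost. The environment answers each action with a distribution from an uncertainty set, aiming to maximize that cost. When the agent has only one action, the model is a robust Markov chain (RMC).

**$L_\infty$ uncertainty sets.** We consider sets in which each probability may deviate from a nominal value by at most a given radius. Policy iteration for this model has two loops. The outer loop, `RMDP-PI`, improves the agent's policy. It evaluates each policy by calling the inner loop, `RMC-PI`, which improves the environment's policy.

**Previous computational results.** For a fixed discount factor, policy iteration is strongly polynomial on MDPs (Ye, 2011) and on turn-based stochastic games (Hansen et al., 2013). These proofs discard one action every few iterations. The method handles the outer loop, but an $L_\infty$ set can have exponentially many vertices, so the inner loop needs another idea.

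Asadi et al. (2026a) supplied one and bounded the inner loop by $O(n^4\log^2 n)$ iterations. They show that certain discrepancies between current and optimal probabilities are repeatedly halved. They then write these discrepancies as signed sums of input numbers and use Siegel's lemma to limit the number of halvings. Asadi et al. (2026b) obtain $O(n^3\log^2 n)$ from cumulative probabilities and the same lemma on signed sums. Zhong and Ye (2026) improve the operation count further by proving a general criterion for polyhedral sets and estimating its parameters for each model.

**Our contributions.** We prove the theorem of Asadi et al. (2026a), for the same algorithms, by one exchange argument and a count of pairs of states. The iteration bound uses no signed sums, no number theory and no description of the vertices of the uncertainty sets. It is $O(n)$ for the inner loop and $O(nm)$, as before, for the outer loop with $m$ actions.

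**Technical contributions.**

- The potentials of Asadi et al. (2026a,b) are products of a probability discrepancy and a difference of optimal values. Both papers track the first factor, which can take exponentially many values. We bound the first factor by $1$ and track the second, which takes at most $\binom n2$ positive values.
- A bare difference of values need not be a lower bound on the error of the policy it describes. Our main observation is that it is a lower bound on the error of the *preceding* policy, because only a large error can make the improvement step misrank two well-separated states (Lemma 3). The delay of one iteration is harmless.

**Related works.** The observation that the best choice in an interval set depends only on the ranking of the states is due to Givan et al. (2000). Playing geometric convergence against a finite set of gaps is the method of Ye (2011) and Hansen et al. (2013), and we use the sup-norm form given by Scherrer (2016). Comparing a distribution with the optimal one by moving mass, and counting halvings, both come from Asadi et al. (2026a). The cycle argument in Theorem 4 is a form of the folklore fact that $n$ points determine only $O(n)$ scales of distances. Lemma 1 and Section 5 are known (Asadi et al., 2026a,b; Zhong and Ye, 2026), and we prove them for completeness.

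The two later papers also cover uncertainty sets that we do not treat, such as $L_1$ balls. We claim a better iteration bound only relative to Asadi et al. (2026a,b); we have not compared with the model-specific estimates of Zhong and Ye.

## 2. Preliminaries and Model Description

**Notation.** The state set is $\mathcal S=\{1,\dots,n\}$ and the discount factor is $\gamma\in(0,1)$. We write $\Delta(X)$ for the distributions supported on $X$ and $\|\cdot\|$ for the sup norm. Vectors are compared coordinatewise. Throughout, $L$ is the least integer with
$$\gamma^L\le\frac{1-\gamma}{2}.$$
Thus $1\le L\le 2+2\log(1-\gamma)/\log\gamma$, and $L$ is a constant when $\gamma$ is.

**Robust Markov chains.** An RMC has a cost vector $c\in\mathbb R^n$ and an uncertainty set $\mathcal P(s)\subseteq\Delta(\mathcal S)$ at each state. An environment policy $\tau$ selects $\tau(s)\in\mathcal P(s)$ for every $s$. Its value is $v^\tau=(I-\gamma P^\tau)^{-1}c$, where $P^\tau$ is the matrix with rows $\tau(s)$. A policy is optimal if it maximizes every coordinate of the value.

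**Robust Markov decision processes.** An RMDP has in addition a set $\mathcal A$ of $m$ actions, and it has one uncertainty set $\mathcal P(s,a)$ per state and action. An agent policy $\sigma:\mathcal S\to\mathcal A$ induces the RMC with sets $\mathcal P(s,\sigma(s))$. Its value $v^\sigma$ is the optimal value of that RMC. An agent policy is optimal if it minimizes every coordinate of the value. As usual, we consider only these positional deterministic policies.

**Assumption 1 (Rectangularity).** The environment chooses independently at different state-action pairs.

**Assumption 2 ($L_\infty$ uncertainty sets).** Each uncertainty set is $\{p\in\Delta(\mathit{Succ}):\|p-\hat p\|\le\delta\}$, with its own successor set $\mathit{Succ}\subseteq\mathcal S$, nominal distribution $\hat p\in\Delta(\mathit{Succ})$ and radius $\delta\ge0$. Such a set has the form
$$\Big\{p:\ \ell\le p\le u,\ \ \sum_i p_i=1\Big\},\tag{1}$$
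where $\ell_i=\max(0,\hat p_i-\delta)$ and $u_i=\min(1,\hat p_i+\delta)$ for $i\in\mathit{Succ}$, and $\ell_i=u_i=0$ otherwise. We use only this form, so the results hold for all nonempty interval sets.

**Strongly polynomial algorithms.** An algorithm on rational input is strongly polynomial if it performs $\mathrm{poly}(n,m)$ arithmetic operations and comparisons, all on numbers whose bit-size is polynomial in that of the input.

## 3. Overview: Robust Policy Iteration

Sections 4 and 5 prove the following two statements.

**Theorem (`RMC-PI`).** *On an $L_\infty$ RMC with $n$ states, `RMC-PI` returns an optimal policy within $(n-1)L+3$ iterations. For fixed $\gamma$ it is strongly polynomial.*

**Theorem (`RMDP-PI`).** *On an $L_\infty$ RMDP with $n$ states and $m$ actions, `RMDP-PI` returns an optimal policy within $n(m-1)L+2$ iterations. For fixed $\gamma$ it is strongly polynomial.*

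**Policy iteration.** Both algorithms alternate evaluation and improvement. Ties are broken by an arbitrary fixed rule, so the next policy is a function of the current value vector.

> **Algorithm 1 (`RMC-PI`).** Start from any $\tau^0$. For $t=0,1,\dots$:
> 1. Compute $v^t=(I-\gamma P^{\tau^t})^{-1}c$.
> 2. For each $s$, choose $\tau^{t+1}(s)\in\arg\max_{p\in\mathcal P(s)}p^\top v^t$.
> 3. If $\tau^{t+1}=\tau^t$, return this policy.

> **Algorithm 2 (`RMDP-PI`).** Start from any $\sigma^0$. For $t=0,1,\dots$:
> 1. Compute $v^t=v^{\sigma^t}$ with Algorithm 1.
> 2. For each $s$, choose $\sigma^{t+1}(s)\in\arg\min_{a\in\mathcal A}\max_{p\in\mathcal P(s,a)}p^\top v^t$.
> 3. If $\sigma^{t+1}=\sigma^t$, return this policy.

**The improvement step.** To maximize $p^\top v$ over (1), sort the states by decreasing $v$. Start from $p=\ell$ and raise the coordinates to their upper bounds in this order, stopping when the total mass reaches $1$. There is then a state $k$ such that $p_i=u_i$ before $k$ and $p_i=\ell_i$ after $k$. Any feasible $p$ of this shape is a maximizer, since every $q$ in (1) satisfies
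$$(q-p)^\top v=\sum_i(q_i-p_i)(v_i-v_k)\le0.$$

Asadi et al. (2026a) use the homotopy routine of Behzadian et al. (2021). It starts from $\hat p$ and moves mass from the back of the sorted list to the front with two pointers. The front pointer passes a state only at its upper bound, and the back pointer only at its lower bound, so the output has the same shape. Either routine may be used below. Each takes $O(n)$ additions, subtractions and comparisons after sorting.

**Cost of an iteration.** Gaussian elimination solves a nonsingular rational $n\times n$ system in $O(n^3)$ operations, on numbers of size polynomial in that of the system (Edmonds, 1967). Hence an iteration of Algorithm 1 takes $O(n^3)$ operations. An iteration of Algorithm 2 takes one call to Algorithm 1 and $O(n^2m)$ further operations, since one sort serves all the sets.

Bit-sizes do not accumulate. Let $D$ be the product of the denominators in the input. Every probability computed in an improvement step is a multiple of $1/D$ in $[0,1]$, because the values determine only the order of the states. So every linear system, value vector and inner product has polynomial size, uniformly over the iterations. Here the starting environment policies are taken to have polynomial size, as the nominal ones do. It remains only to count iterations.

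## 4. Robust Markov Chains

We begin with the standard convergence facts, stated once for both algorithms. Define the Bellman operators by
$$
\begin{aligned}
\text{RMC:}\quad&(\mathcal T_\tau x)_s=c_s+\gamma\,\tau(s)^\top x, & (\mathcal Tx)_s&=\max_\tau\,(\mathcal T_\tau x)_s,\\
\text{RMDP:}\quad&(\mathcal T_\sigma x)_s=c_s+\gamma\max_{p\in\mathcal P(s,\sigma(s))}p^\top x, & (\mathcal Tx)_s&=\min_\sigma\,(\mathcal T_\sigma x)_s.
\end{aligned}
$$
Each operator is monotone, and adding $\varepsilon$ to every coordinate of its argument adds $\gamma\varepsilon$ to every coordinate of its output. Each is therefore a $\gamma$-contraction.

Let $v^*$ be the fixed point of $\mathcal T$. Write $\pi^t$ for $\tau^t$ or $\sigma^t$, and let the sequence continue past the stopping test, after which it is constant. The *error* and the *residual* at time $t$ are
$$e_t=\|v^*-v^t\|,\qquad r_t=\|v^*-\mathcal T_{\pi^t}v^*\|.$$
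The following lemma is proved in Appendix A.

**Lemma 1.** *For either algorithm and every $t$:*

- *(a) $v^*$ is the optimal value. In particular, $v^t\le v^*$ in `RMC-PI`.*
- *(b) $r_t\le e_t\le r_t/(1-\gamma)$.*
- *(c) $e_{t+1}\le\gamma e_t$.*
- *(d) If $e_t=0$, the algorithm returns an optimal policy within $t+2$ iterations.*

For the rest of this section, fix a run of `RMC-PI`. Our potential measures the worst mistake that $v^t$ makes in ranking two states.

**Definition 2 (Potential function).** Let
$$d_t=\max\{\,v^*_i-v^*_j\ :\ i,j\in\mathcal S,\ \ v^t_i\le v^t_j\,\}.$$

Taking $i=j$ shows that $d_t\ge0$. The potential bounds the current error from below and the next error from above.

**Lemma 3.** *For every $t$, we have $d_t\le e_t$ and $e_{t+1}\le\dfrac{\gamma}{1-\gamma}\,d_t$.*

**Proof.** If $v^t_i\le v^t_j$, then $v^*_i-e_t\le v^t_i\le v^t_j\le v^*_j$. This gives the first inequality.

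For the second, fix a state $s$. Let $p=\tau^{t+1}(s)$, and let $q$ maximize $q^\top v^*$ over $\mathcal P(s)$. Coordinate $s$ of $v^*-\mathcal T_{\tau^{t+1}}v^*$ equals $\gamma(q-p)^\top v^*\ge0$. By Lemma 1(b), it suffices to show that $(q-p)^\top v^*\le d_t$. We may assume $q\ne p$.

Among the states with $q_i>p_i$, choose $i$ with the largest $v^*_i$. Among those with $q_j<p_j$, choose $j$ with the smallest $v^*_j$. Moving a little mass of $p$ from $j$ to $i$ keeps it in the set (1), because both coordinates move towards those of $q$. Since $p$ maximizes $p^\top v^t$, we must have $v^t_i\le v^t_j$. Hence $v^*_i-v^*_j\le d_t$.

The positive entries of $q-p$ sum to some $\mu\in(0,1]$, and the negative entries sum to $-\mu$. By the choice of $i$ and $j$,
$$(q-p)^\top v^*\le\mu\,(v^*_i-v^*_j)\le d_t.\qquad\blacksquare$$

Lemmas 3 and 1(c) show that the potential halves every $L$ iterations:
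$$d_{t+L}\ \le\ e_{t+L}\ \le\ \gamma^{L-1}e_{t+1}\ \le\ \frac{\gamma^L}{1-\gamma}\,d_t\ \le\ \frac{d_t}{2}.\tag{2}$$
Each $d_t$ is a difference of two coordinates of the fixed vector $v^*$, so it has at most $\binom n2$ possible positive values. It therefore vanishes by time $\binom n2L$, which is already enough for strong polynomiality. The triangle inequality makes the count linear.

**Theorem 4.** *`RMC-PI` returns an optimal policy within $(n-1)L+3$ iterations.*

**Proof.** For each $k\ge0$ with $d_{kL}>0$, join two states $i,j$ with $v^*_i-v^*_j=d_{kL}$ by an edge of length $d_{kL}$. By (2), the lengths of any two edges differ by a factor of at least $2$. In a cycle, the longest edge would thus be longer than all the others together, contradicting the triangle inequality on the real line.

So the edges form a forest, and there are at most $n-1$ of them. Hence $d_{kL}=0$ for some $k\le n-1$. Lemma 3 gives $e_{kL+1}=0$, and Lemma 1(d) applies. $\blacksquare$

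Together with the cost of an iteration from Section 3, this proves the first main theorem.

**Corollary 5.** *`RMC-PI` performs $O(n^4L)$ operations on numbers of polynomial size. It is strongly polynomial for fixed $\gamma$.*

Appendix B shows that the linear dependence on $n$ in Theorem 4 cannot be improved.

## 5. Robust Markov Decision Processes

Now fix a run of `RMDP-PI`. The agent has finitely many actions, so the residual itself can serve as the potential.

**Theorem 6.** *`RMDP-PI` returns an optimal policy within $n(m-1)L+2$ iterations.*

**Proof.** Put
$$g(s,a)=c_s+\gamma\max_{p\in\mathcal P(s,a)}p^\top v^*-v^*_s.$$
Since $\mathcal Tv^*=v^*$, we have $\min_a g(s,a)=0$ at every state. So $r_t=\max_s g(s,\sigma^t(s))$ has at most $n(m-1)$ possible positive values. By Lemma 1(b) and (c),
$$r_{t+L}\ \le\ e_{t+L}\ \le\ \gamma^Le_t\ \le\ \frac{\gamma^L}{1-\gamma}\,r_t\ \le\ \frac{r_t}{2}.$$
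The positive terms of $r_0,r_L,r_{2L},\dots$ are therefore distinct, and $r_{kL}=0$ for some $k\le n(m-1)$. Lemma 1(b) gives $e_{kL}=0$, and Lemma 1(d) applies. $\blacksquare$

By Corollary 5 and Section 3, each iteration costs $O(n^4L+n^2m)$ operations. This proves the second main theorem.

**Corollary 7.** *`RMDP-PI` performs $O(n^5mL^2+n^3m^2L)$ operations on numbers of polynomial size. It is strongly polynomial for fixed $\gamma$.*

## 6. Conclusion

The environment has exponentially many extreme choices, but any suboptimal choice in an improvement step comes from a misranked pair of states. Counting these pairs proves strong polynomiality and shows that `RMC-PI` needs $\Theta(n)$ iterations in the worst case for a fixed discount factor. Our bound for RMDPs treats each call to the inner loop separately. It would be interesting to know whether starting each call from the previous ranking reduces the total number of inner iterations.

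## Appendix A. Proof of Lemma 1

Consider an RMC first. The value $v^\pi$ of a policy $\pi$ is the fixed point of $\mathcal T_\pi$. If $F$ is a monotone contraction and $x\le Fx$, then the iterates of $x$ increase to the fixed point of $F$. Thus
$$x\le Fx\quad\Longrightarrow\quad x\le Fx\le\operatorname{fix}(F).\tag{3}$$

**(a)** Every policy satisfies $v^\pi=\mathcal T_\pi v^\pi\le\mathcal Tv^\pi$, so $v^\pi\le v^*$ by (3). Choices at different states are independent, so some $\pi$ has $\mathcal T_\pi v^*=\mathcal Tv^*=v^*$. Its value is $v^*$.

**(b)** We have $v^t=\mathcal T_{\pi^t}v^t\le\mathcal T_{\pi^t}v^*\le\mathcal Tv^*=v^*$, which gives $r_t\le e_t$. Also,
$$e_t\le r_t+\|\mathcal T_{\pi^t}v^*-\mathcal T_{\pi^t}v^t\|\le r_t+\gamma e_t.$$

**(c)** The improvement step gives $v^t\le\mathcal Tv^t=\mathcal T_{\pi^{t+1}}v^t$. By (3) and (a), $\mathcal Tv^t\le v^{t+1}\le v^*$. Hence $e_{t+1}\le\|\mathcal Tv^*-\mathcal Tv^t\|\le\gamma e_t$.

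**(d)** If $e_t=0$, then $v^{t+1}=v^t=v^*$ by (c). The fixed tie-breaking rule gives $\pi^{t+2}=\pi^{t+1}$, so the algorithm stops within $t+2$ iterations. Whenever it stops with $\pi^{k+1}=\pi^k$, we have $\mathcal Tv^k=\mathcal T_{\pi^k}v^k=v^k$. The returned policy therefore has value $v^*$.

In an RMDP, $\mathcal T_\sigma$ is the operator $\mathcal T$ of the RMC induced by $\sigma$. Its fixed point is $v^\sigma$, by part (a) for that RMC. The same proof now applies with every inequality between vectors reversed. $\blacksquare$

## Appendix B. Tightness of Theorem 4

Fix $\gamma\in(0,1)$ and $n\ge3$. Let states $1$ and $n$ be absorbing, with costs $(1-\gamma)\gamma^n$ and $1-\gamma$. Their values are $\gamma^n$ and $1$. Every other state $i$ has cost $0$, successors $\{1,i+1\}$ and radius $1$. Let $\tau^0$ send all these states to state $1$.

An intermediate state sent to state $1$ has value $\gamma^{n+1}<\gamma^n$. A state $i$ that follows the path $i,i+1,\dots,n$ has value $\gamma^{n-i}>\gamma^n$. By induction, for $t\le n-2$ the policy $\tau^t$ sends $i$ to $i+1$ when $n-t\le i\le n-1$, and sends the other intermediate states to state $1$. The policy therefore changes $n-2$ times, and `RMC-PI` performs $n-1$ iterations. $\blacksquare$
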